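\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{ex}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title[Which words can be grokked]{Which words can be grokked: Fox derivatives, Heisenberg groups and a dichotomy}
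\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shutman, Louidor and Tessler found that two-layer networks grok word operations $w(a,b)$ on small finite groups. They proposed that this happens for every word and every group, and attributed it to the low rank of the associated tensor. We determine, for every word in two letters, how many examples are needed in the worst case over finite groups $G$, when the network fits the data with weights of nearly minimal $\ell_\infty$ norm. There are just two possibilities. The words $a^ib^j$ and $b^ja^i$ need $|G|^{3/2+o(1)}$ examples. Every other word needs $|G|^{2-o(1)}$: with fewer examples, memorizing the data is, up to a constant, the cheapest way to fit it. Unless the word agrees with some $a^ib^j$ or $b^ja^i$ in all metabelian groups, a positive fraction of the table is needed. This applies to $aba$, conjugation and the commutator, on groups where their tensors have rank at most $2|G|$. The proof hides a Hadamard-type matrix in the table, using representations of the free group in which a Fox derivative of $w$ (nearly) vanishes while its mixed second derivatives are (nearly) nondegenerate.
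\end{abstract}

\maketitle

\section{Introduction, contribution}
\subsection{Background and motivation}
A network trained on part of the table of a binary operation often memorizes that part first, and much later learns to fill in the rest. Power et al.~\cite{Power} named this behavior grokking. They also noticed that it depends on the operation: some tables are completed from a modest fraction of their entries, while others are only memorized. Most later theory concerns a single operation, the multiplication of a group~\cite{Gromov,Chughtai,Mohamadi,Tian}.

Shutman, Louidor and Tessler~\cite{SLT} introduced a much richer family. Any word $w$ in the letters $a^{\pm1},b^{\pm1}$ defines an operation on any finite group $G$. In their experiments, on groups of order at most $32$, all the words tried were learned. They concluded that a sufficiently wide two-layer network can learn an arbitrary word in an arbitrary finite group, and suggested that the reason is the small rank of the tensor which encodes the table.

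A wide network can of course store any table. The real question is whether it can predict the table from a small part of it. For which words is this so in every finite group?

\subsection{Contribution}
We answer this question for all words, for networks whose weights have nearly minimal $\ell_\infty$ norm. This is the norm associated with the optimizer AdamW~\cite{XieLi}, and the one used in~\cite{Mohamadi} to explain grokking for modular addition. The answer is that $a^ib^j$ and $b^ja^i$, which are multiplication after a relabeling of the inputs, are the only words in two letters that are always learned from a polynomially small fraction of the table. The positive half of this statement uses standard tools. Our contribution is the negative half, which has to treat all remaining words, including those that coincide with $ab$ in all groups of a prescribed derived length.

The hard groups consist of block triangular matrices of Heisenberg type. We arrange that, on a positive fraction of the table, the value of the word is essentially determined by its first argument, except for a corner block of bounded size. This block contains a bilinear form of nearly full rank in the two arguments. Such a form has almost no correlation with any single neuron.

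Most of the work lies in choosing the diagonal blocks. A first Fox derivative of $w$ must vanish on them and its mixed second derivatives must not. If an exponent sum of $w$ is zero, we use unipotent matrices and a lemma on the monomials of Lie polynomials. Otherwise we solve the first condition in a formal Weyl algebra, following an idea of Makar-Limanov~\cite{ML}. We then show that a solution $\rho$ which violates the second condition produces a new solution $\rho\otimes\bar\rho$, and that this cannot continue forever.

\section{Learning task, model and main results}\label{s:2}
\subsection{Setup}
\subsubsection{Notation}
Let $F$ be the free group on $a,b$, and let $F'$ and $F''$ be its first and second derived subgroups. Words are reduced and involve both letters. A \emph{syllable} is a maximal power of one letter in a word, so the words with two syllables are $a^ib^j$ and $b^ja^i$ with $ij\ne0$. We write $n=|G|$. ``With high probability'' (w.h.p.) refers to $n\to\infty$. For $T\in(\R^G)^{\otimes3}$ we write $T(g,h)$ for the vector $T(g,h,\cdot)$.

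\subsubsection{Learning task}
The \emph{word tensor} is $\delta_{G,w}=\sum_{g,h}1_g\otimes1_h\otimes1_{w(g,h)}$, where $1_g$ is the one-hot vector of $g$. The training set $S$ consists of $m$ independent uniform pairs $(g,h)\in G^2$.

\subsubsection{Models}
We use the models of~\cite{SLT}. The weights are a triple $W=(A,B,C)$ of real matrices, with $|W|$ rows (the width) and with columns indexed by $G$. The Hadamard model and the two-layer perceptron compute, respectively,
\[
T_W(g,h,c)=\sum_iA_{ig}B_{ih}C_{ic},\qquad T_W(g,h,c)=\sum_i{\rm act}(A_{ig}+B_{ih})\,C_{ic},
\]
where the activation is ReLU or the square. All our results hold for each of these three models.

\subsubsection{Error and margin}
We set
\[
\begin{aligned}
\err(W)&=\E_{g,h}\big\|T_W(g,h)-1_{w(g,h)}\big\|_\infty,\\
\mar_T(g,h)&=T(g,h,w(g,h))-\max_{c\ne w(g,h)}T(g,h,c).
\end{aligned}
\]
The fraction of misclassified pairs is at most $2\err(W)$. The square loss $\E\|T_W(g,h)-1_{w(g,h)}\|_2^2$, which equals $1$ for the zero network, is at least $\err(W)^2$.

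\subsubsection{Efficient networks}
We call $W$ an \emph{interpolant} if it has zero training loss, that is, if $T_W(g,h)=1_{w(g,h)}$ on $S$. Let $\|W\|_\infty$ be the largest absolute value of a weight. To compare different widths we put
\[
\cost(W)=|W|\cdot\|W\|_\infty^2\ \text{ for ReLU},\qquad \cost(W)=|W|\cdot\|W\|_\infty^3\ \text{ otherwise}.
\]
A network is \emph{$K$-efficient} if its cost is at most $K$ times the infimum of the costs of all interpolants. By Lemma~\ref{l:cost} below, at any width $|W|\ge8n^3$ an interpolant of minimal $\ell_\infty$ norm is $64$-efficient. So is a network of minimal $\ell_\infty$ norm among those with margin at least $1$ on $S$.

The \emph{sample exponent} $\gamma(w)$ is the infimum of all $\gamma>1$ with the following property. For every $K$ and every sequence of finite groups with $n\to\infty$, if $m=\lceil n^\gamma\rceil$, then the largest error of a $K$-efficient interpolant tends to $0$ in probability. Clearly $\gamma(w)\le2$.

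\subsection{Main results}
\begin{theorem}\label{t:main}
Let $\gamma=3/2$ if $w$ has two syllables, and let $\gamma=2$ otherwise. Then $\gamma(w)=\gamma$. More precisely:
\begin{enumerate}
\item If $w$ has two syllables, then for every finite group, w.h.p.\ every $K$-efficient interpolant has error $O\big(K\,(n^{3/2}\log^4n/m)^{1/2}\big)$.
\item For every $w$ and $\eps>0$ there are constants $\kappa,K_0>0$ and a sequence of finite groups with $n\to\infty$ such that, for fixed $K$ and $n\log n\le m\le n^{\gamma-\eps}$, w.h.p.
\begin{enumerate}
\item every $K$-efficient network has error at least $\kappa$, and
\item some $K_0$-efficient interpolant outputs zero on every pair outside $S$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Outside a thin set of words the $\eps$ can be removed, and the failure shows in the margin. It therefore applies to maximum margin classifiers as well.

\begin{theorem}\label{t:strong}
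Suppose that $w$ is not congruent modulo $F''$ to a word with two syllables. Then there are a sequence of finite groups with $n\to\infty$ and sets $\cB\subseteq G^2$ of a fixed positive density, with the following property. If $m=\alpha n^2\ge n\log n$, then w.h.p.\ every $K$-efficient network satisfies
\[
\E_{(g,h)\in\cB}\,\mar_{T_W}(g,h)\le O_w\big(K\sqrt\alpha\big).
\]
\end{theorem}

Since $\delta_{G,w}$ has margin $1$ everywhere, such a word cannot be learned from a vanishing fraction of the table. Of the three test words in~\cite{SLT}, the word $a^2b$ falls under Theorem~\ref{t:main}(1), while $aba$ and $aba^{-1}ba^2b^3ab^{-1}$ fall under Theorem~\ref{t:strong}.

\section{Background on free calculus, tensor norms and star products}
\subsection{Fox derivatives}
Write $w=\ell_1^{e_1}\cdots\ell_L^{e_L}$ with $\ell_i\in\{a,b\}$ and $e_i=\pm1$, and let $p_i$ be the prefix of length $i$. Put $u_i=p_{i-1}$ if $e_i=1$ and $u_i=p_i$ otherwise, and define $v_i$ by $w=u_i\ell_iv_i$. In the group ring,
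\begin{equation}\label{e:step}
p_i-p_{i-1}=e_iu_i(\ell_i-1).
\end{equation}
Let $J_a$ and $J_b$ be the sets of positions of the two letters. Put
\[
I_{ab}=\{(i,j)\in J_a\times J_b:i<j\},\qquad I_{ba}=\{(i,j)\in J_b\times J_a:i<j\}.
\]
The left and right \emph{Fox derivatives} of $w$ with respect to $b$, and the \emph{exponent sum} of $b$, are
\[
f=\sum_{j\in J_b}e_ju_j,\qquad f'=\sum_{j\in J_b}e_jv_j,\qquad e_b=\sum_{j\in J_b}e_j .
\]
The same notions are defined for $a$. Homomorphisms of $F$ are extended linearly to its group ring.

\subsection{The Magnus expansion}
The substitution $a\mapsto1+X$, $b\mapsto1+Y$ maps $\Q[F]$ to power series in noncommuting variables. We use three classical facts~\cite{Fox,Magnus,MKS}.
\begin{enumerate}
\item[(M1)] This map is injective.
\item[(M2)] If $1\ne w_0\in F'$, the lowest homogeneous part of $w_0-1$ is a Lie polynomial of degree at least $2$.
\item[(M3)] If the left Fox derivatives of two words, with respect to both letters, agree in $\Z[F/F']$, then the words are congruent modulo $F''$.
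\end{enumerate}

\subsection{The max norm}
A \emph{sign tensor} is $\xi\otimes\eta\otimes\zeta$ with $\xi,\eta,\zeta\in\{\pm1\}^G$. Let $\nu(T)$ be the least value of $\sum|\lambda_i|$ over all expressions $T=\sum\lambda_iE_i$ by sign tensors. This is a norm. For real vectors, $\nu(\xi\otimes\eta\otimes\zeta)\le\|\xi\|_\infty\|\eta\|_\infty\|\zeta\|_\infty$. For complex vectors the real part obeys the same bound with a factor $4$.

\subsection{Formal Weyl algebras}\label{s:weyl}
If $R$ is a commutative $\Q$-algebra with commuting derivations $\partial_x,\partial_y$, then
\begin{equation}\label{e:star}
P\star Q=\sum_{j\ge0}\frac{\hbar^j}{j!}\,\partial_y^jP\;\partial_x^jQ
\end{equation}
is an associative product on $R[[\hbar]]$. A series whose constant term is a unit of $R$ is $\star$-invertible.

Fix an integer $s\ge1$. Let $\cR_k=\C[[x_i,y_i,t_i:1\le i\le k]]$, with the product~\eqref{e:star} applied in each pair $(x_i,y_i)$ with $\hbar=t_i^s$. The element $\tau=t_1\cdots t_k$ is central. Put $\cW_k=\cR_k[\tau^{-1}]$, so that $\cW_0=\C$. Give $x_i,y_i$ weight $1$ and $t_i$ weight $3$. The lowest weight part of $P\star Q$ is then the ordinary product of the lowest weight parts of $P$ and $Q$. Hence $\cW_k$ has no zero divisors. Complex conjugation of coefficients is a ring automorphism of $\cW_k$. Using disjoint variables, $\cW_k\otimes_\C\cW_k$ is a subalgebra of $\cW_{2k}$.

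For $k\ge1$, a homomorphism $\rho:F\to\cW_k^\times$ is \emph{admissible} if $\rho(a)\in\tau^\Z\cR_k^\times$ and $\rho(b)\in\cR_k^\times\setminus\C$. For $k=0$ it is admissible if $|\rho(b)|\ne1$. If $\rho$ is admissible, then so is $\rho\otimes\bar\rho$.

\section{Analysis}\label{s:4}
All proofs are in Appendix~\ref{s:A}.

\subsection{The cost of generalizing and of memorizing}
In each of the three models, cost is the max norm up to constants.

\begin{lemma}\label{l:cost}
We have $\nu(T_W)\le4\cost(W)$. Conversely, for every tensor $T$ and every width at least $8n^3$, there is a $W$ of that width with $T_W=T$ and $\cost(W)\le16\,\nu(T)$.
\end{lemma}

A word tensor of small norm is learned.

\begin{lemma}\label{l:gen}
W.h.p.\ every $K$-efficient interpolant has error $O\big(K\nu(\delta_{G,w})\sqrt{n\log n/m}\big)$.
\end{lemma}

The competitor of the word tensor is the tensor $\delta_S$, which agrees with $\delta_{G,w}$ on the pairs in $S$ and vanishes on all others.

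\begin{lemma}\label{l:mem}
If $m\ge n\log n$, then w.h.p.\ $\nu(\delta_S)=O(\sqrt{m/n})$. Consequently every $K$-efficient network has $\nu(T_W)=O(K\sqrt{m/n})$.
\end{lemma}

A \emph{probe} is a linear functional $\Pi(T)=\E_{g,h}\langle\pi_{g,h},T(g,h)\rangle$ with $\|\pi_{g,h}\|_1\le1$ for all $g,h$. We say that $(G,w)$ is \emph{$(\kappa,\beta)$-hard} if some probe satisfies $\Pi(\delta_{G,w})\ge\kappa$ and $|\Pi(E)|\le\beta$ for all sign tensors $E$.

\begin{lemma}\label{l:hard}
Consider a sequence of $(\kappa,\beta)$-hard pairs, with $\kappa$ and $K$ fixed, $m\ge n\log n$ and $\beta\sqrt{m/n}\to0$. Then w.h.p.\ every $K$-efficient network has error at least $\kappa/2$, and $\delta_S$ is computed by an $O(1/\kappa)$-efficient network.
\end{lemma}

To reach the exponent $2$ we thus need $\beta$ close to $n^{-1/2}$.

\subsection{Seeds and hard groups}
A \emph{seed} for $w$ is a triple $(\rho,\rho',\Theta)$, where $\rho,\rho':F\to{\rm GL}_d$ are representations and $\Theta$ is a $d\times d$ matrix, all over $\C$ or over a finite field. The \emph{mixed derivatives} of $w$ at the seed are
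\[
M_{ab}(\Theta)=\sum_{(i,j)\in I_{ab}}e_ie_j\,\rho'(v_j)\,\Theta\,\rho(u_i),\qquad
M_{ba}(\Theta)=\sum_{(i,j)\in I_{ba}}e_ie_j\,\rho'(v_j)\,\Theta\,\rho(u_i).
\]
The \emph{defect} of the seed is
\[
\tfrac1d\big(\rank\rho(f)+\rank\rho'(f')+\corank M_{ab}(\Theta)+\corank M_{ba}(\Theta)\big).
\]
A seed is \emph{perfect} if it has defect zero and, as polynomials in the entries of $\Theta$, both $\det M_{ab}(\Theta)$ and $\det M_{ba}(\Theta)$ are scalar multiples of $\Theta_{d1}^{\,d}$.

Given a seed over $\bbF_q$, let $G_r$ be the group of all block matrices over $\bbF_q$ of the form
\begin{equation}\label{e:group}
\begin{pmatrix}P&x&z\\0&I_r&x'\\0&0&P'\end{pmatrix},\qquad P\in\rho(F),\quad P'\in\rho'(F).
\end{equation}
Let $\cB$ be the set of pairs $(g,h)$ in which $g$ has outer diagonal blocks $\rho(a),\rho'(a)$ and $h$ has outer diagonal blocks $\rho(b),\rho'(b)$. The density of $\cB$ does not depend on $r$.

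\begin{proposition}\label{p:seed}
A complex seed can be reduced to a finite field without increasing its defect, and a perfect one can be reduced to a perfect one. For a seed over a finite field the following hold as $r\to\infty$, with constants depending only on $w$ and the seed.
\begin{enumerate}
\item If the defect is at most $\eps$, then $(G_r,w)$ is $\big(\kappa,O(n^{-(1-\eps)/2})\big)$-hard for some $\kappa>0$.
\item If the seed is perfect, then $\E_{\cB}\mar_T\le O(n^{-1/2})\,\nu(T)$ for every tensor $T$.
\end{enumerate}
\end{proposition}

\begin{ex}\label{x:extra}
Let $w$ be one of $bab$, $bab^{-1}$, $abab$ and $aba^{-1}b^{-1}$. The trivial representations over $\bbF_2$, with $\Theta=1$, form a perfect seed. Here $G_r$ is an extraspecial $2$-group and $\cB$ is the whole table. For fixed $g$ the element $w(g,h)$ takes at most two values, so $\delta_{G_r,w}$ has tensor rank at most $2n$. Nevertheless, the mean margin of a $K$-efficient network over the whole table is at most $O(K\sqrt{m}/n)$.
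\end{ex}

It remains to find seeds. We distinguish two cases.

\subsection{Exponent sum zero}
Let $\partial_X$ be the derivation of $\Q\langle X,Y\rangle$ with $X\mapsto1$ and $Y\mapsto0$, and define $\partial_Y$ likewise. Both annihilate homogeneous Lie polynomials of degree at least $2$.

\begin{lemma}\label{l:lie}
Let $\Lambda\ne0$ be homogeneous of degree $d+1\ge2$, with $\partial_X\Lambda=\partial_Y\Lambda=0$. For every $1\le i\le d$, some monomial of $\Lambda$ has $XY$ in positions $i,i+1$. The same holds for $YX$.
\end{lemma}

For suitable unipotent representations the mixed derivatives are triangular, and the lemma says that no diagonal entry vanishes.

\begin{proposition}\label{p:zero}
If $e_b=0$, then $w$ has a perfect seed.
\end{proposition}

\subsection{Nonzero exponent sum}
Now $f$ need not vanish in any one-dimensional representation. For instance, if $w\in abF''$, then $f$ becomes the unit $a$ in $\Z[F/F']$. We solve $f=0$ in a Weyl algebra instead.

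\begin{lemma}\label{l:solve}
If $w$ has at least two $b$-syllables, then for some $s$ there is an admissible $\rho:F\to\cW_1^\times$ with $\rho(f)=0$.
\end{lemma}

The role of the mixed derivatives is played by
\[
H(\rho)=\sum_{(i,j)\in I_{ab}}e_ie_j\;\rho(u_i)\otimes\overline{\rho(u_j)}\ \in\ \cW_{2k}.
\]
The solution in Lemma~\ref{l:solve} is not explicit, and $H$ may well vanish on it. The next lemma gets around this without computing $H$.

\begin{lemma}\label{l:double}
Let $\rho$ be admissible with $\rho(f)=0$.
\begin{enumerate}
\item If $H(\rho)=0$, then $(\rho\otimes\bar\rho)(f)=0$.
\item Put $\rho_0=\rho$ and $\rho_{l+1}=\rho_l\otimes\bar\rho_l$. If $e_b\ne0$, then $\rho_l(f)=0$ and $H(\rho_l)\ne0$ for some $l$.
\end{enumerate}
\end{lemma}

Finally we return to matrices.

\begin{lemma}\label{l:matrix}
Let $\rho$ be admissible, let $V\subset\C[F]$ be a finite-dimensional subspace, and let $\eps>0$. There is a representation $\sigma:F\to{\rm GL}_d(\C)$ such that, for all $g\in V$, we have $\rank\sigma(g)\le\eps d$ if $\rho(g)=0$, and $\corank\sigma(g)\le\eps d$ if $\rho(g)\ne0$.
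\end{lemma}

\begin{proposition}\label{p:nonzero}
Suppose that $e_b\ne0$.
\begin{enumerate}
\item If $w$ has at least two $b$-syllables, then it has seeds of arbitrarily small defect.
\item If $\rho(f)=0$ for some $\rho:F\to\C^\times$ with $|\rho(b)|\ne1$, then $w$ has a perfect seed.
\end{enumerate}
\end{proposition}

A word with three or more syllables has two syllables in the same letter. Up to exchanging the letters, Propositions~\ref{p:zero} and~\ref{p:nonzero} therefore cover all such words.

\section{The case of two syllables}\label{s:5}
For the remaining words, Fourier analysis on the group gives matching bounds.

\begin{proposition}\label{p:two}
Let $w$ have two syllables.
\begin{enumerate}
\item For every finite group, $\nu(\delta_{G,w})=O(n^{1/4}\log^{3/2}n)$.
\item There are $\kappa>0$ and groups with $n\to\infty$ for which $(G,w)$ is $(\kappa,O(n^{-1/4}))$-hard.
\end{enumerate}
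\end{proposition}

In terms of norms, the dichotomy says that the worst-case growth exponent of $\nu(\delta_{G,w})$ is $1/4$ for two syllables and $1/2$ for more. The value $1/2$ is the largest possible for any binary operation, by the proof of Lemma~\ref{l:mem}.

\section{Related work}
\subsection{Grokking and the amount of data}
Varma et al.~\cite{Varma} proposed that grokking is decided by comparing the norms of a generalizing and a memorizing solution. Mohamadi et al.~\cite{Mohamadi} proved that quadratic networks of large $\ell_\infty$-normalized margin learn addition modulo $p$ from $\tilde O(p^{5/3})$ examples. For multiplication in a general group, Tian~\cite{Tian} bounded the number of examples needed to preserve the features attached to an irreducible representation, and He et al.~\cite{He} studied how such features arise in training. Gu et al.~\cite{Gu} showed by counting that random Latin squares cannot be learned. The hard tables in the present work are not random: each is given by a fixed word and a matrix group.

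\subsection{Max norms and discrepancy}
Completion under a max norm was studied for matrices in~\cite{SS} and for tensors in~\cite{GPY}. Lemma~\ref{l:gen} follows the sampling argument of~\cite{SFBL}, and Lemma~\ref{l:mem} is a Khintchine-type estimate. The inner product is the classical hard function for depth two circuits with small weights~\cite{Hajnal}. Proposition~\ref{p:two}(2) is the mixing estimate of Gowers~\cite{Gowers}. The shape of Theorem~\ref{t:main} recalls the theorem of Elekes and R\'onyai~\cite{ER} on polynomials, though the proofs are unrelated. Note also that $(ab)^2$, a function of $ab$, lies on the hard side here.

\subsection{Noncommutative equations}
Solving noncommutative equations in a ring of differential symbols is the idea behind Makar-Limanov's algebraically closed skew field~\cite{ML}. He conjectured that a nonconstant noncommutative polynomial takes matrix values of arbitrarily small normalized rank, and this was recently proved by Yan, Shen and Yang~\cite{YSY}. Lemmas~\ref{l:solve} and~\ref{l:matrix} are a variant of that statement, and we claim no priority for the phenomenon. We prove them in full because we need inverses, closure under tensor products, and lower bounds on the ranks of other elements.

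\section{Summary and discussion}
\subsection{Summary}
We computed the sample exponent of every word involving both letters. It equals $3/2$ for two syllables and $2$ for all other words. Example~\ref{x:extra} shows in addition that linear tensor rank does not make efficient networks generalize.

\subsection{Comparison with the experiments}
Our hard groups are large and have large irreducible representations, whereas those tested on general words in~\cite{SLT} have none of dimension above $3$. This difference matters. Let $D$ be the largest dimension of an irreducible representation of $G$, and write
\begin{equation}\label{e:fourier}
\delta_{G,w}(g,h,c)=\sum_{\phi}\frac{d_\phi}{n}\Tr\phi\big(w(g,h)c^{-1}\big),
\end{equation}
where the sum is over the unitary irreducible representations. Each trace is a sum of $d_\phi^{L+1}$ products of matrix entries, so $\nu(\delta_{G,w})\le4D^L$. By Lemma~\ref{l:gen}, when $D$ is bounded every fixed word is learned as soon as $m\gg n\log n$.

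\subsection{What is not proved}
Our results describe solutions of nearly minimal $\ell_\infty$ norm. They do not show that an optimizer reaches such a solution, and they do not cover Euclidean weight decay or unregularized gradient descent. The constants depend on the word and may be very small, so generalization from a large fixed fraction of the table is not excluded. We also do not know whether Theorem~\ref{t:strong} extends to all words with at least three syllables.

\appendix
\section{Proofs of statements}\label{s:A}
\subsection{Proofs for Section~\ref{s:4}}

\begin{proof}[Proof of Lemma~\ref{l:cost}]
For the first claim we may assume $\|W\|_\infty=1$, by homogeneity. For $|x|,|y|\le1$ we have
\[
(x+y)^2=x^2+2xy+y^2,\qquad \max(x+y,0)=\int_{-1}^1\mathbf 1[x>t]\,\mathbf 1[-y<t]\,dt .
\]
So in each model one neuron computes a tensor with $\nu\le4$.

Conversely, let $N\ge8n^3$ be the width and put $k=\lfloor N/8\rfloor$. The linear program defining $\nu(T)$ has an optimal solution with at most $n^3\le k$ terms. Splitting these, we obtain at most $2k$ terms, with coefficients in $[0,\nu(T)/k]$. For signs $x,y$,
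\[
xy=\tfrac14\big((x+y)^2-(x-y)^2\big)=\tfrac12\big(|x+y|-|x-y|\big).
\]
Hence a sign tensor is computed by at most four neurons with weights in $[-1,1]$. Rescale these neurons according to the coefficients and add zero neurons. The resulting cost is at most $N\nu(T)/k\le16\nu(T)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gen}]
For $k\ge1$ put $\theta_k=(10\log n/k)^{1/2}$. To each average $\tilde T$ of $k$ sign tensors attach the set $D=\{(g,h):\|\tilde T(g,h)\|_\infty>\theta_k\}$. For each $k$ there are at most $2^{3nk}$ such sets. Since $\sum_k2^{3nk}e^{-3nk}=o(1)$, w.h.p.\ the following holds for all $k$: each of these sets which misses $S$ has density at most $3nk/m$.

Assume this event, and let $T$ vanish on the pairs in $S$, with $\nu(T)=1$. Then $T$ is the mean of a random sign tensor. By Hoeffding's inequality and a union bound over the $n^3$ entries, some average $\tilde T$ of $k$ sign tensors is within $\theta_k$ of $T$ in every entry. Its set $D$ misses $S$ and contains every pair with $\|T(g,h)\|_\infty>2\theta_k$. Taking $k=\lceil40\log n/t^2\rceil$, we see that for $0<t\le1$ the pairs with $\|T(g,h)\|_\infty>t$ have density at most $\min\{1,O(n\log n/(mt^2))\}$. Integration in $t$ gives $\E\|T(g,h)\|_\infty=O(\sqrt{n\log n/m})$.

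Apply this to a multiple of $T_W-\delta_{G,w}$, whose norm is at most $(64K+1)\nu(\delta_{G,w})$ by Lemma~\ref{l:cost}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mem}]
Let $\Delta_g$ be the number of distinct $h$ with $(g,h)\in S$. By Chernoff's bound, w.h.p.\ $\Delta_g\le8m/n$ for all $g$. Take independent uniform $\eta,\zeta\in\{\pm1\}^G$. If $\Delta_g\ge1$, put
\[
s_g=\sum_{h:\,(g,h)\in S}\eta_h\zeta_{w(g,h)},\qquad\theta_g=\E|s_g|/\Delta_g,\qquad\xi_g=\sign(s_g)/\theta_g ,
\]
and otherwise put $\xi_g=0$. Khintchine's inequality gives $|\xi_g|\le\sqrt{3\Delta_g}$. By symmetry among the terms of $s_g$, the conditional mean $\E[\xi_g\eta_h\mid\zeta]$ equals $\zeta_{w(g,h)}$ if $(g,h)\in S$. Otherwise it equals $0$. Thus $\delta_S=\E[\xi\otimes\eta\otimes\zeta]$, and $\nu(\delta_S)\le\max_g\sqrt{3\Delta_g}$. The last assertion follows because Lemma~\ref{l:cost} gives $\nu(T_W)\le64K\nu(\delta_S)$.
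\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:hard}]
By Lemma~\ref{l:mem},
\[
\err(W)\ge\Pi(\delta_{G,w}-T_W)\ge\kappa-\beta\nu(T_W)=\kappa-o(1).
\]
Define $\Pi_S$ like $\Pi$, with the average taken over the sample. By Hoeffding's inequality and a union bound, w.h.p.\ $\Pi_S(\delta_{G,w})\ge\kappa/2$ and $|\Pi_S(E)|\le\beta+3\sqrt{n/m}\le4\sqrt{n/m}$ for all sign tensors $E$. Every interpolant has $\Pi_S(T_W)=\Pi_S(\delta_{G,w})$, and hence $\nu(T_W)\ge\frac\kappa8\sqrt{m/n}$. Now compare with $\delta_S$, using Lemmas~\ref{l:cost} and~\ref{l:mem}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:seed}]
Given a complex seed, take the ring generated by the entries of $\Theta$, the entries of the images of $a^{\pm1},b^{\pm1}$, and the inverse of a largest nonzero minor of each mixed derivative. This ring is finitely generated, so its quotient by a maximal ideal is a finite field. Under the quotient map no rank increases, the chosen minors stay nonzero, and polynomial identities persist. This proves the first assertion.

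Now work over $\bbF_q$. The order $n$ of $G_r$ is a constant times $q^{2rd}$. For $(g,h)\in\cB$, denote the blocks $x,x'$ of $g$ in~\eqref{e:group} by $x_a,x'_a$, and those of $h$ by $x_b,x'_b$. The corresponding blocks of the inverse of~\eqref{e:group} are $-P^{-1}x$ and $-x'P'^{-1}$. Multiplying out, we find that $c=w(g,h)$ has constant diagonal blocks, and
\begin{equation}\label{e:first}
c_{12}=\sum_ie_i\,\rho(u_i)\,x_{\ell_i},\qquad c_{23}=\sum_ie_i\,x'_{\ell_i}\,\rho'(v_i),
\end{equation}
\begin{equation}\label{e:second}
c_{13}=\Phi(g)+\Psi(h)+\sum_{(i,j)\in I_{ab}\cup I_{ba}}e_ie_j\,\rho(u_i)\,x_{\ell_i}x'_{\ell_j}\,\rho'(v_j),
\end{equation}
for some functions $\Phi,\Psi$. In particular, $(c_{12},c_{23})$ depends on $h$ only through
\[
\omega(h)=\big(\rho(f)x_b,\ x'_b\,\rho'(f')\big).
\]

Write $c+z$ for the result of adding a $d\times d$ matrix $z$ to $c_{13}$. Fix a nontrivial additive character $\psi$ of $\bbF_q$. For a sign tensor $\xi\otimes\eta\otimes\zeta$ put
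\[
\zeta_\Theta(c)=\E_z\,\psi(-\Tr\Theta z)\,\zeta(c+z).
\]
On matrices with fixed diagonal blocks, $\zeta_\Theta(c)$ equals $\psi(\Tr\Theta c_{13})$ times a function of $(c_{12},c_{23})$ bounded by $1$. We claim that
\begin{equation}\label{e:bias}
\big|\E_\cB\,\xi(g)\eta(h)\zeta_\Theta(w(g,h))\big|\le q^{-(1-\eps)rd}.
\end{equation}
Split the average according to the value of $\omega(h)$. This gives $q^{r(\rank\rho(f)+\rank\rho'(f'))}$ terms. By~\eqref{e:first} and~\eqref{e:second}, each has the form
\[
\E_\cB\,\tilde\xi(g)\,\tilde\eta(h)\,\psi\Big(\Tr\big(M_{ab}(\Theta)x_ax'_b\big)+\Tr\big(M_{ba}(\Theta)x_bx'_a\big)\Big),\qquad|\tilde\xi|,|\tilde\eta|\le1 .
\]
The argument of $\psi$ is a bilinear form in $(x_a,x'_a)$ and $(x_b,x'_b)$, of rank
\[
R=r\big(\rank M_{ab}(\Theta)+\rank M_{ba}(\Theta)\big).
\]
After linear changes of coordinates it is the inner product on $\bbF_q^R$. Average $\tilde\xi$ and $\tilde\eta$ over the other coordinates. By Cauchy--Schwarz and Parseval, the term is at most $q^{-R/2}$ in absolute value. Summing the terms gives~\eqref{e:bias}.

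For (1), use the probe which is zero off $\cB$ and is given on $\cB$ by
\[
\langle\pi_{g,h},T(g,h)\rangle=\Re\,\E_z\,\psi(-\Tr\Theta z)\,T\big(g,h,w(g,h)+z\big).
\]
Its value on $\delta_{G,w}$ is $q^{-d^2}$ times the density of $\cB$, and~\eqref{e:bias} bounds its value on sign tensors.

For (2), let $E_{1d}$ be the matrix unit and let $t$ be uniform in $\bbF_q$. With $c=w(g,h)$,
\[
\mar_T(g,h)\le\tfrac q{q-1}\big(T(g,h,c)-\E_t\,T(g,h,c+tE_{1d})\big).
\]
The right side is linear in $T$, so it suffices to bound its average over $\cB$ for sign tensors. Fourier inversion gives
\[
\zeta(c)-\E_t\,\zeta(c+tE_{1d})=\sum_{\Theta:\,\Theta_{d1}\ne0}\zeta_\Theta(c).
\]
Since the seed is perfect, \eqref{e:bias} holds with $\eps=0$ for each of these boundedly many $\Theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lie}]
First observe that, for $Z\in\{X,Y\}$ and any polynomial $P$,
\begin{equation}\label{e:inj}
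\partial_Z(PZ)=0\quad\Longrightarrow\quad P=0 .
\end{equation}
Indeed, if $P\ne0$, write $PZ=\sum_{j\ge k}P_jZ^j$, where $k\ge1$, $P_k\ne0$, and no monomial of any $P_j$ ends in $Z$. The part of $\partial_Z(PZ)$ with exactly $k-1$ trailing letters $Z$ is $kP_kZ^{k-1}\ne0$.

Call $i$ \emph{missing} if no monomial of $\Lambda$ has $XY$ in positions $i,i+1$. Suppose that $i<d$ is missing. Fix a monomial $\mu''$ of length $d-i-1$ and put
\[
P=\sum_{|\mu|=i}\Lambda_{\mu XY\mu''}\;\mu=P_XX+P_YY ,
\]
where subscripts of $\Lambda$ denote coefficients. For $|\mu'|=i-1$, the coefficient of $\mu'XY\mu''$ in $\partial_Z\Lambda$ is the sum of the coefficients in $\Lambda$ of all insertions of $Z$ into this monomial. Insertions before the displayed $X$ contribute the coefficient of $\mu'$ in $\partial_ZP$. Every other insertion leaves $XY$ in positions $i,i+1$, with the single exception of $\mu'XXY\mu''$. Therefore
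\[
\partial_YP=0,\qquad\partial_XP+P_X=0 .
\]
The two derivations commute, so $\partial_YP_X=0$. Then $\partial_Y(P_YY)=0$, and $P_Y=0$ by~\eqref{e:inj}. It follows that $\partial_X(PX)=(\partial_XP+P_X)X=0$, and $P=0$ by~\eqref{e:inj}. Hence $i+1$ is missing.

Reversing all monomials and exchanging $X$ with $Y$ preserves the hypotheses and the pattern $XY$. So if $i>1$ is missing, then $i-1$ is missing too. Thus one missing position forces $\Lambda=\sum_k\lambda_kY^kX^{d+1-k}$, and then $\partial_X\Lambda=\partial_Y\Lambda=0$ gives $\Lambda=0$. The claim for $YX$ follows by exchanging the letters.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:zero}]
Write $w=w_0a^{e_a}$ with $1\ne w_0\in F'$. Let $\Lambda$, of degree $d+1$, be the Lie polynomial given by (M2), and let $\sum_\mu w_\mu\mu$ be the expansion of $w$. Every monomial in this expansion which contains $Y$ has degree at least $d+1$, and in degree $d+1$ its coefficient is the same as in $\Lambda$.

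Let $\rho(X),\rho(Y),\rho'(X),\rho'(Y)$ be $d\times d$ matrices supported on the first superdiagonal, with algebraically independent complex entries there. They define unipotent representations $\rho,\rho'$ of $F$. We evaluate $w$ on the matrices~\eqref{e:group} by means of the Magnus expansion. The middle diagonal blocks of $X$ and $Y$ are zero, so comparison with~\eqref{e:first} and~\eqref{e:second} gives
\[
\rho(f)=\sum_\mu w_{\mu Y}\rho(\mu),\quad\rho'(f')=\sum_\mu w_{Y\mu}\rho'(\mu),\quad M_{ab}(\Theta)=\sum_{\mu,\mu'}w_{\mu XY\mu'}\,\rho'(\mu')\,\Theta\,\rho(\mu).
\]
The first two sums vanish, because only monomials with $|\mu|\ge d$ occur in them. In the third sum $|\mu|+|\mu'|\ge d-1$, and a term can contribute to the entry $(j,i)$ only if $|\mu'|\le d-j$ and $|\mu|\le i-1$. Hence $M_{ab}(\Theta)$ is upper triangular, and its $i$-th diagonal entry is
\[
\Theta_{d1}\sum_{|\mu|=i-1,\ |\mu'|=d-i}\Lambda_{\mu XY\mu'}\;\rho(\mu)_{1i}\,\rho'(\mu')_{id}.
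\]
Different pairs $(\mu,\mu')$ give different monomials in the independent entries. So the sum is nonzero by Lemma~\ref{l:lie}. The same argument applies to $M_{ba}$, with $YX$ in place of $XY$. Any $\Theta$ with $\Theta_{d1}\ne0$ completes a perfect seed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:solve}]
\emph{Step 1: the coefficient field.} Our differential fields have characteristic zero and two commuting derivations $\partial_x,\partial_y$. We write $\kk\{Z\}$ for the ring of polynomials over $\kk$ in an unknown $Z$ and its derivatives. An irreducible element of $\kk\{Z\}$ which is not a multiple of $Z$ has a nonzero root in a differential extension field, namely a generic point of its general component~\cite[Ch.~IV, \S6]{Kolchin}.

Start with the field generated over $\Q$ by a differential indeterminate $B$, and adjoin such roots countably many times. We obtain a countable differential field $\kk$ in which every nonconstant element of $\kk\{Z\}$ has a root. The root can be chosen nonzero unless the element is a scalar multiple of a power of $Z$.

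\emph{Step 2: the leading term.} Let $R=\kk\{Z\}[Z^{-1}]$, graded by the total degree in $Z$ and its derivatives. Let $v$ denote the $\hbar$-adic order. Write $f=\sum_jf_j$, where $f_j$ collects the terms with $a$-exponent sum $j$. Since $w$ is reduced, the elements $u_i$, $i\in J_b$, are distinct. Consecutive $b$-syllables are separated by a nonzero power of $a$. So at least two of the $f_j$ are nonzero. Evaluating with the product~\eqref{e:star}, we get series $f_j(Z,B)\in R[[\hbar]]$ whose coefficients are homogeneous of degree $j$.

If $f_j\ne0$, then $f_j(Z,B)\ne0$. Suppose otherwise. As $Z$ and $B$ are differential indeterminates, we may substitute $Z=1+\lambda Q_1$ and $B=1+\lambda Q_2$, with $Q_1,Q_2\in\Q[x,y]$ and $\lambda$ a formal constant. The coefficient of $\lambda^k$ is the degree $k$ part of the Magnus expansion of $f_j$, evaluated at $(Q_1,Q_2)$, and is a polynomial in $x,y,\hbar$. Put $\hbar=1$. By (M1) we obtain a nonzero polynomial identity of the Weyl algebra over $\Q$. This contradicts Kaplansky's theorem, since that algebra is simple and of infinite dimension over its center.

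Choose $\theta_0\in\Q$ so that $v_*=\min_j\big(j\theta_0+v(f_j(Z,B))\big)$ is attained at least twice. The $\hbar$-constant term of $\hbar^{-v_*}f(\hbar^{\theta_0}Z,B)$ is then an inhomogeneous element of $R$. By Step 1 it has a root $c_0\in\kk^\times$. Replace $Z$ by $c_0+Z$ and expand $(c_0+Z)^{-1}$ as a geometric series. For some $s$ this gives a formal sum
\[
P=\sum_{j\ge0}P_j,\qquad P_j\in\kk\{Z\}[[\hbar^{1/s}]]\ \text{ homogeneous of degree }j .
\]
Call the least $j$ with $v(P_j)=0$ the \emph{index} of such a sum. By the choice of $c_0$, our $P$ has a finite index $k\ge1$. It suffices to find a root of $P$ of positive order, possibly after enlarging $s$.

\emph{Step 3: Newton--Puiseux iteration.} If $P_0=0$, take the root $0$. Otherwise put $v_j=v(P_j)$ and
\[
\theta=\max_{j\ge1}\frac{v_0-v_j}{j}\ \ge\ \frac{v_0}k\ >0 .
\]
The maximum is attained, and only at values $j\le k$. Hence $\hbar^{-v_0}P(\hbar^\theta Z)$ is a power series in a root of $\hbar$, with coefficients in $\kk\{Z\}$. Its $\hbar$-constant term $Q$ has degree between $1$ and $k$, and $Q(0)\ne0$. Choose a root $c\in\kk$ of $Q$ and put
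\[
P^+(Z)=\hbar^{-v_0}P\big(\hbar^\theta(c+Z)\big).
\]
The index $k^+$ of $P^+$ is the lowest degree in $Q(c+Z)$, so $1\le k^+\le k$. We repeat the step with $P^+$.

Suppose that $k^+=k$. Then $Q(c+Z)$ is homogeneous of degree $k$, so $Q(\lambda c)=(1-\lambda)^kQ(0)$ for all $\lambda\in\Q$. Hence $Q$ has a nonzero linear part. This means that $\theta=v_0-v_1$, and the step introduces no new denominator.

The index drops only finitely often, so a single $s$ serves for all steps. If the process stops, we have a root. Otherwise let $\theta_i,c_i$ be the successive choices. The series
\[
\eta=\hbar^{\theta_1}\big(c_1+\hbar^{\theta_2}(c_2+\cdots)\big)
\]
converges in $\kk[[\hbar^{1/s}]]$. Each step extracts from $P(\eta)$ a factor of order at least $1/s$, so $P(\eta)=0$.

\emph{Step 4: complex coefficients.} Fix a field embedding $\iota:\kk\to\C$. The Taylor map
\[
c\mapsto\sum_{i,j}\iota(\partial_x^i\partial_y^jc)\,\frac{x^iy^j}{i!\,j!}
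\]
embeds $\kk$ in $\C[[x,y]]$ and commutes with the derivations. With $t=\hbar^{1/s}$, it embeds $\kk[[t]]$ in $\cR_1$ and respects $\star$. Let $\rho(a)$ and $\rho(b)$ be the images of $\hbar^{\theta_0}(c_0+\eta)$ and $B$. Then $\rho(f)=0$. Since $c_0\ne0$ and $\partial_xB\ne0$, the homomorphism $\rho$ is admissible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:double}]
(1) Put $P_i=\rho(p_i)$ and $D_i=P_i-P_{i-1}$. By~\eqref{e:step},
\[
\Sigma:=\sum_{j\in J_b}D_j=\rho(f)(\rho(b)-1)=0 .
\]
Multiplying $H(\rho)=0$ on the right by $(\rho(a)-1)\otimes\overline{(\rho(b)-1)}$ gives $\sum_{I_{ab}}D_i\otimes\bar D_j=0$. Conjugating and exchanging the factors gives $\sum_{I_{ab}}D_j\otimes\bar D_i=0$. Using~\eqref{e:step} again, together with $P_{j-1}=1+\sum_{i<j}D_i$, we obtain
\begin{align*}
(\rho\otimes\bar\rho)\big(f\cdot(b-1)\big)&=\sum_{j\in J_b}\big(P_j\otimes\bar P_j-P_{j-1}\otimes\bar P_{j-1}\big)\\
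&=\sum_{j\in J_b}\big(P_{j-1}\otimes\bar D_j+D_j\otimes\bar P_{j-1}+D_j\otimes\bar D_j\big)\\
&=1\otimes\bar\Sigma+\Sigma\otimes1+\Sigma\otimes\bar\Sigma+\sum_{(i,j)\in I_{ab}}\big(D_i\otimes\bar D_j+D_j\otimes\bar D_i\big)=0 .
\end{align*}
The algebra $\cW_{2k}$ has no zero divisors, and $(\rho\otimes\bar\rho)(b)\ne1$ by admissibility. Hence $(\rho\otimes\bar\rho)(f)=0$.

(2) If there is no such $l$, then by (1) and induction $\rho_l(f)=0$ for all $l$. Choose a linear functional $\varphi$ on $\cW_k$ which is nonzero on every $\rho(u_j)$. For $l\ge1$, the element $\rho_l(u_j)$ is a tensor product of $2^{l-1}$ copies of $\rho(u_j)$ and $2^{l-1}$ copies of its conjugate. Apply $\varphi$ to the former factors and the conjugate functional to the latter. This gives
\[
\sum_{j\in J_b}e_j\,\big|\varphi(\rho(u_j))\big|^{2^l}=0\qquad\text{for all }l\ge1 .
\]
Group the indices by the value of $|\varphi(\rho(u_j))|$. The signs $e_j$ sum to zero in each group, since otherwise the largest value with a nonzero sum would dominate as $l\to\infty$. Thus $e_b=0$, a contradiction.
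\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:matrix}]
For $k=0$ take $\sigma=\rho$. Let $k\ge1$, and consider the quotient of $\cR_k$ by the ideal of series all of whose terms have weight greater than $N$. Its dimension $d_N$ is asymptotic to a constant times $N^{3k}$. Let $\lambda(P)$ denote left multiplication by $P$ on this quotient. If $P\ne0$ has lowest weight $j$, then $\rank\lambda(P)=d_{N-j}$ by Subsection~\ref{s:weyl}. For bounded $j$ this is $(1-o(1))d_N$.

Write $\equiv$ for equality up to a matrix of rank $o(d_N)$. Choose an invertible matrix $\Omega\equiv\lambda(\tau)$. As $\tau$ is central, $\Omega^{\pm1}$ commutes with every $\lambda(P)$ up to $\equiv$. Write $\rho(a)=\tau^eA$ with $A\in\cR_k^\times$, and define
\[
\sigma(a)=\Omega^e\lambda(A),\qquad\sigma(b)=\lambda(\rho(b)).
\]
For a sufficiently large fixed $M$, we have $\Omega^M\sigma(u)\equiv\lambda(\tau^M\rho(u))$ for each of the finitely many $u\in F$ that occur in $V$. By linearity the same holds for all $g\in V$, uniformly. The nonzero elements of the finite-dimensional space $\tau^M\rho(V)$ have bounded lowest weight. Both assertions follow for large $N$.
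\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:nonzero}]
We begin with a computation valid for any $\sigma:F\to{\rm GL}_d(\C)$. Let $\sigma'(u)=\sigma(u^{-1})^*$, where $*$ is the conjugate transpose, and consider the seed $(\sigma,\sigma',\Theta)$. Put
\[
U_i=e_i\sigma(u_i),\qquad\Xi=\sigma'(w)\Theta,\qquad E(\Xi)=\sum_{(i,j)\in I_{ab}}U_j^*\,\Xi\,U_i .
\]
Since $v_j=\ell_j^{-1}u_j^{-1}w$, we have $e_j\sigma'(v_j)=\sigma'(\ell_j)^{-1}U_j^*\sigma'(w)$. Therefore
\begin{equation}\label{e:dual}
\begin{aligned}
\sigma'(b)\,\sigma'(f')&=\sigma(f)^*\sigma'(w),\\
\sigma'(b)\,M_{ab}(\Theta)&=E(\Xi),\\
\sigma'(a)\,M_{ba}(\Theta)&=\textstyle\big(\sum_{i\in J_a}U_i\big)^*\,\Xi\,\sigma(f)-E(\Xi^*)^* .
\end{aligned}
\end{equation}

For (2), Lemma~\ref{l:double} gives $\rho:F\to\C^\times$ with $\rho(f)=0$ and $H(\rho)\ne0$. Take $\sigma=\rho$ and $\Theta=1$. Then $E(\Xi)=H(\rho)\,\Xi$, and~\eqref{e:dual} shows that the seed is perfect.

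For (1), Lemmas~\ref{l:solve} and~\ref{l:double} give an admissible $\rho$ with $\rho(f)=0$ and $H(\rho)\ne0$. Take $\sigma$ from Lemma~\ref{l:matrix}, with $V$ the span of $u_1,\dots,u_L$. In particular, $\rank\sigma(f)\le\eps d$. Choose $g_l\in V$ such that the $\rho(g_l)$ form a basis of $\rho(V)$. Write $\rho(u_i)=\sum_lc_{il}\rho(g_l)$ and put
\[
h_l=\sum_{(i,j)\in I_{ab}}e_ie_j\,\bar c_{il}\,u_j,\qquad E_0(\Xi)=\sum_l\sigma(h_l)^*\,\Xi\,\sigma(g_l).
\]
Then $H(\rho)=\sum_l\rho(g_l)\otimes\overline{\rho(h_l)}$, so we may assume that $\rho(h_1)\ne0$. Each $\sigma(u_i-\sum_lc_{il}g_l)$ has rank at most $\eps d$, so $E(\Xi)-E_0(\Xi)$ has rank at most $L\eps d$ for all $\Xi$.

Let $\Xi_0$ maximize the rank of $E_0$. Hermitian matrices are Zariski dense, so we may take $\Xi_0$ Hermitian. We claim that $\corank E_0(\Xi_0)\le\eps d$. Suppose not. Since $\corank\sigma(h_1)\le\eps d$, there is $y\in\ker E_0(\Xi_0)^*$ with $z=\sigma(h_1)y\ne0$. For every $x\in\ker E_0(\Xi_0)$ and every $\Xi$ we have
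\[
y^*E_0(\Xi)\,x=0,
\]
as otherwise $E_0(\Xi_0+t\Xi)$ would have larger rank for small $t\ne0$. Taking $\Xi=zz'^*$ with $z'$ arbitrary, we get $\sigma(g)x=0$, where
\[
g=\sum_l\big((\sigma(h_l)y)^*z\big)\,g_l .
\]
The element $g$ does not depend on $x$, so $\corank\sigma(g)>\eps d$. But the coefficient of $g_1$ is $\|z\|^2\ne0$, so $\rho(g)\ne0$. This contradicts the choice of $\sigma$ and proves the claim.

By~\eqref{e:dual}, the seed with $\Theta=\sigma'(w)^{-1}\Xi_0$ has defect at most $(2L+5)\eps$.
\end{proof}

\subsection{Proofs for Section~\ref{s:5}}
\begin{proof}[Proof of Proposition~\ref{p:two}]
By symmetry we may take $w=a^ib^j$.

(1) Let $\phi$ be a unitary representation of dimension $d$, and let $x,y,z$ be independent and uniform in $\{\pm1\}^d$. Then
\[
\Tr\phi(g^ih^jc^{-1})=\E\;\big(x^{T}\phi(g^i)y\big)\big(y^{T}\phi(h^j)z\big)\big(z^{T}\phi(c^{-1})x\big).
\]
Conditionally on its right vector, each factor is a Rademacher sum whose coefficient vector has norm $\sqrt d$. So the maximum over $G$ of its absolute value has third moment $O((d\log n)^{3/2})$. By H\"older's inequality, the real part of the trace has max norm $O((d\log n)^{3/2})$. Insert this in~\eqref{e:fourier}. Since $\sum_\phi d_\phi^2=n$, we have $\sum_\phi d_\phi^{5/2}\le n^{5/4}$, and the bound follows.

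(2) Fix a prime $p\nmid ij$. Let $G$ be the Heisenberg group of order $p^{2r+1}$, on which $g\mapsto g^i$ and $h\mapsto h^j$ are bijections. Let $\chi$ be a nontrivial character of the center, and let $z$ be uniform in the center. Use the probe
\[
\langle\pi_{g,h},T(g,h)\rangle=\Re\,\E_z\,\bar\chi(z)\,T(g,h,zg^ih^j),
\]
whose value on $\delta_{G,w}$ is $1/p$. There is a unique irreducible representation $\phi$ with central character $\chi$, and its dimension is $d=p^r$. For a sign tensor $\xi\otimes\eta\otimes\zeta$ we therefore have $\E_z\bar\chi(z)\zeta(zc)=\Tr(M\phi(c))$ for some matrix $M$. By Schur orthogonality, $M$ has Frobenius norm at most $\sqrt d$, while $\E_g\xi(g)\phi(g^i)$ and $\E_h\eta(h)\phi(h^j)$ have Frobenius norm at most $d^{-1/2}$. The value of the probe is the real part of the trace of the product of these three matrices. Its absolute value is thus at most $d^{-1/2}=O(n^{-1/4})$.
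\end{proof}

\subsection{Proofs for Section~\ref{s:2}}
Exchanging the two letters transposes the table, and affects neither theorem.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (1) follows from Lemma~\ref{l:gen} and Proposition~\ref{p:two}(1). For words with two syllables, part (2) follows from Lemma~\ref{l:hard} and Proposition~\ref{p:two}(2).

Let $w$ have at least three syllables. We may assume that it has at least two $b$-syllables. It has a seed of defect at most $\eps/2$, by Proposition~\ref{p:zero} if $e_b=0$ and by Proposition~\ref{p:nonzero}(1) otherwise. Proposition~\ref{p:seed}(1) gives hard groups with $\beta=O(n^{-1/2+\eps/4})$. For $m\le n^{2-\eps}$ we have $\beta\sqrt{m/n}=O(n^{-\eps/4})$, so Lemma~\ref{l:hard} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:strong}]
By Proposition~\ref{p:seed}(2) and Lemma~\ref{l:mem}, it suffices to find a perfect seed, possibly after exchanging the letters. If an exponent sum is zero, Proposition~\ref{p:zero} provides one. So assume that $i=e_a$ and $j=e_b$ are nonzero.

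Let $\Delta_a,\Delta_b\in\Z[s^{\pm1},t^{\pm1}]$ be the images of the two left Fox derivatives under $a\mapsto s$, $b\mapsto t$. If $\Delta_b$ involves two different powers of $s$, then for all but finitely many $t\in\C^\times$ it has a root $s\ne0$, and Proposition~\ref{p:nonzero}(2) applies. The same holds with the letters exchanged. In the remaining case $\Delta_b=s^kP(t)$ and $\Delta_a=t^lQ(s)$. Summing~\eqref{e:step} gives
\[
t^l(s-1)Q(s)+s^k(t-1)P(t)=s^it^j-1 .
\]
Setting $s=1$ gives $(t-1)P=t^j-1$, and setting $t=1$ gives $(s-1)Q=s^i-1$. Comparing monomials in the displayed identity, we find that $(k,l)=(i,0)$ or $(k,l)=(0,j)$. These are exactly the derivatives of $a^ib^j$ and of $b^ja^i$. By (M3), $w$ is congruent to one of these words modulo $F''$, contrary to the hypothesis.
\end{proof}

\end{document}
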